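\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Obj}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}[1]{\overline{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Characterizing Strategyproof Score Voting with Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider elections in which every voter names exactly $W$ out of $m\ge3$ objects, a matrix turns the votes into scores, and the $W$ best objects win, with ties broken in a fixed order. A theorem of Cohen, Cordeiro, Dardilhac and Glaser states that a total score function, one under which every set can win, is strategyproof if and only if it has the Constrained Change Property (CCP). Both properties range over all $W$ and all electorates.

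We give a short proof by convexity. Like the original proof, it reads totality as the ability to win without help from the tie break. We then settle the weaker reading, in which such help is allowed: the statement is false for $m=4$, and an additional argument proves it for every $m\ne4$.
\end{abstract}

\section{Introduction}

In participatory budgeting, residents vote on the projects that their city will fund. When all projects have the same cost, the task is to select $W$ objects out of $m$. A rule for this task is \emph{strategyproof} if no voter can get more of her preferred objects selected by misreporting them.

Cohen, Cordeiro, Dardilhac and Glaser~\cite{CCDG} proposed \emph{score voting}, in which a vote for one object may add to or subtract from the score of any object. Their main result \cite[Theorem~28]{CCDG} concerns \emph{total} score functions, those under which every set can win. It says that such a function is strategyproof exactly when it satisfies a local condition, the Constrained Change Property (CCP). Throughout, there are at least three objects and a ballot names as many objects as there are winners.

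Our first contribution is a simpler proof of this result (Theorem~\ref{thm:main}). The hard direction asks for a manipulation whenever CCP fails. Instead of computing one, we observe that the score vectors of weighted electorates form an open convex set. Following three line segments in this set leads to a point where two prescribed objects tie for the last winning place. At that point, a single transfer of votes gives all the constraints we need on the matrix.

Our second contribution concerns the meaning of totality. The proof in~\cite{CCDG} uses profiles in which the winners score strictly more than the losers, and so does ours. The definition in~\cite{CCDG}, however, can also be read as letting a set win through the tie break. Under that reading the theorem is false for $m=4$ (Proposition~\ref{prop:counter}) and true for all other $m$ (Proposition~\ref{prop:ties}). The proof of Theorem~\ref{thm:main} uses neither of these two results.

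Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:ccp} contains the two easy implications, and Section~\ref{sec:score} completes the proof. The appendix deals only with the weaker reading of totality.

\section{Related Work}\label{sec:related}

Goel et al.~\cite{Goel} proved that knapsack voting is strategyproof for overlap utilities. With unit costs, this rule is score voting with the identity matrix. Strategyproofness is easily lost in richer settings, for instance when proportionality is required~\cite{Peters} or when projects interact~\cite{Goyal}.

The closest work is~\cite{CCDG}, which contains the only earlier proof of the characterization that we know of. It derives two systems of constraints on the matrix, $\Delta$ and $\Delta^+$, by three separate manipulations (Propositions~19, 23 and~26). The last two rest on a lemma that combines profiles with explicit multipliers (Lemma~20), followed by further rescaling. CCP is then deduced separately for $m=3$ and $m>3$ (Propositions~22 and~27).

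We keep several ideas from that paper. Our inequality~\eqref{eq:star} merges the difference constraints of $\Delta$ and $\Delta^+$, and Section~\ref{sec:ccp} condenses its sufficiency arguments. The idea of transferring votes near a tie is also found there. What is new is the way the tie is obtained, which removes the computations and reduces the three manipulations to one.

The tools are classical. Studying a voting rule through convex sets of weighted profiles follows Young~\cite{Young}. Splitting an affine dependence by sign, as in Lemma~\ref{lem:open}, is Radon's argument~\cite{Radon}. The passage from local to global incentive constraints is studied in general by Carroll~\cite{Carroll} and Sato~\cite{Sato}. Our proofs do not rely on any cited result.

\section{Preliminaries for score voting}\label{sec:prelim}

Let $\Obj=\{1,\dots,m\}$, with $m\ge3$, be the set of objects, and let $W\in\{1,\dots,m-1\}$ be the number of winners. A \emph{ballot} is a set of $W$ objects, as in the proofs of \cite[Propositions~23 and~26]{CCDG}. A \emph{profile} is a nonempty finite list of ballots. A voter whose sincere ballot is $A$ has utility $|A\cap S|$ for the winning set $S$.

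A \emph{score function} consists of a real $m\times m$ matrix $M$ and a strict tie-breaking order. We number the objects so that ties favor the smaller one. For $A\subseteq\Obj$, let $s(A)\in\mathbb{R}^m$ be the sum of the columns of $M$ indexed by $A$. The score vector of a profile is the sum of $s(A)$ over its ballots, and the $W$ objects of highest score win. They win \emph{outright} if each of them scores strictly more than every loser.

\begin{definition}
A score function is \emph{strategyproof} if, for every $W$ and every profile, no voter obtains a higher utility from another ballot than from her sincere one.

It satisfies \emph{CCP} if, for every $W$ and every profile, when a voter replaces an object $a$ of her ballot by an object $b$ outside it, one of the following happens: the winning set is unchanged; $a$ leaves it and one object enters; $b$ enters it and one object leaves.

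It is \emph{total} if, for every $W$, every set of $W$ objects wins in some profile. It is \emph{strictly total} if every such set wins outright in some profile.
\end{definition}

The argument of~\cite{CCDG} takes totality in the strict sense. Its Lemma~20 asserts that any object can be given the strictly highest score, and the proof of that lemma takes a winning pair to be strictly ahead of a loser. The lemma fails for $M=\operatorname{diag}(0,1,1)$, which is total but not strictly total.

\section{Properties that imply strategyproofness}\label{sec:ccp}

The link between strategyproofness and CCP is the following condition on the matrix:
\begin{equation}\label{eq:star}
M_{x,b}-M_{x,a}\;\le\;M_{y,b}-M_{y,a}
\qquad\text{whenever }\{a,x\}\cap\{b,y\}=\emptyset. \tag{$*$}
\end{equation}
The cases $a=x$ and $b=y$ are included. In words, moving a vote from $a$ to $b$ can help $x$ against $y$ only if $x=b$ or $y=a$.

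\begin{proposition}\label{prop:easy}
Condition~\eqref{eq:star} implies CCP, and CCP implies strategyproofness.
\end{proposition}

\begin{proof}
Assume~\eqref{eq:star} and let a voter replace $a$ by $b$. If $x$ enters the winning set and $y$ leaves it, then $s_x-s_y$ has strictly increased, because the tie break is fixed. Hence $x=b$ or $y=a$. If two objects entered, two would leave, and we could choose $x\ne b$ and $y\ne a$. So there is at most one exchange, and it is one that CCP allows.

Assume CCP. Any ballot can be turned into the sincere ballot $A$ by repeatedly replacing some $a\notin A$ by some $b\in A$. Whenever such a step changes the winning set, it makes one exchange, which removes an object outside $A$ or adds an object of $A$. So the utility never decreases.
\end{proof}

\section{Total score functions}\label{sec:score}

It remains to derive~\eqref{eq:star} from strategyproofness. We first bring $x$ and $y$ to a tie for the last winning place, and then transfer votes from $a$ to $b$.

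\subsection{The set of score vectors}

Give every ballot a positive real weight, and allow a common shift of all scores, which does not affect the winners. With $\one=(1,\dots,1)$, we obtain the convex cone
\[
\Omega_W=\Bigl\{\,t\one+\sum_{|A|=W}\lambda_A\,s(A)\;:\;t\in\mathbb{R},\ \lambda_A>0\text{ for all }A\Bigr\}.
\]
We have $\Omega_{W+1}\subseteq\Omega_W$, because $W\,s(A)=\sum_{i\in A}s(A\setminus\{i\})$ when $|A|=W+1$.

\begin{lemma}\label{lem:open}
If the score function is total, then every $\Omega_W$ is open in $\mathbb{R}^m$.
\end{lemma}

\begin{proof}
It suffices to show that $\one$ and the vectors $s(A)$ with $|A|=W$ span $\mathbb{R}^m$. Suppose that $c\ne0$ is orthogonal to all of them. As $0<W<m$, the indicator vectors of the $W$-sets span $\mathbb{R}^m$, so $c$ is orthogonal to every column of $M$. Choose the sign of $c$ so that its first nonzero entry $c_j$ is negative. Since $\sum_i c_i=0$, the set $P=\{i:c_i>0\}$ is nonempty.

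Take a profile won by $P$, with score vector $s$ and lowest winning score $t$. Every term of the sum $\sum_i c_i(s_i-t)=0$ is nonnegative. The term of $j$ is positive, since $j$ loses although it would win a tie against any member of $P$. This is a contradiction.
\end{proof}

\subsection{Pivotal pairs}

\begin{definition}
A pair $\{x,y\}$ is \emph{pivotal at level $W$} if some $s\in\Omega_W$ has $s_x=s_y$, with $W-1$ of the other objects strictly above this value and the rest strictly below.
\end{definition}

\begin{lemma}\label{lem:exists}
If the score function is strictly total, then every pair $\{x,y\}$ is pivotal at level $2$ when $m\ge4$, and at level $1$ or $2$ when $m=3$.
\end{lemma}

\begin{proof}
For each pair $\{i,j\}$, choose $p^{ij}\in\Omega_2$ at which it wins outright. Such a point is obtained from a profile given by strict totality by adding a small weight to every ballot. Fix $a\notin\{x,y\}$ and let $H$ be the hyperplane $s_x=s_y$. The points $p^{ax}$ and $p^{ay}$ lie on opposite sides of $H$. So, from any point of $\Omega_2$, the segment to one of them meets $H$.

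If $m=3$, take a point of $H\cap\Omega_2$. By Lemma~\ref{lem:open} we may assume $s_a\ne s_x$. The pair is pivotal at level $2$ if $s_a>s_x$, and at level $1$ otherwise, since $\Omega_2\subseteq\Omega_1$.

If $m\ge4$, fix a fourth object $b$. We obtain two points of $H\cap\Omega_2$.
\begin{itemize}
\item The segment from $p^{xy}$ gives a point $u$. One of $x,y$ wins at both ends of this segment, so $u_z<u_x=u_y$ for all $z\notin\{a,x,y\}$.
\item The segment from $p^{ab}$ gives a point $v$. Object $a$ wins at both ends, and one of $x,y$ loses at both ends, so $v_a>v_x=v_y$.
\end{itemize}
Move from $u$ toward $v$, and stop at the first point $w$ where some $z\notin\{x,y\}$ has $w_z\ge w_x$. Every object outside $\{x,y,z\}$ scores at most $w_x$ there: by the first item if $w=u$, and by continuity otherwise. Slightly raise the score of $z$ and slightly lower the scores of these other objects. By Lemma~\ref{lem:open} we stay in $\Omega_2$, so the pair is pivotal at level~$2$.
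\end{proof}

\begin{lemma}\label{lem:manip}
Let the score function be strategyproof, let $\{a,x\}\cap\{b,y\}=\emptyset$, and let $\{x,y\}$ be pivotal at level $W$. If $a,b,x,y$ are distinct, assume $2\le W\le m-2$. Then the inequality in~\eqref{eq:star} holds for $a,b,x,y$.
\end{lemma}

\begin{proof}
Some $W$-set $A$ contains one of the sets $\{a,x\}$, $\{b,y\}$ and is disjoint from the other. This is clear for four distinct objects. If, say, $a=x$, take $A\ni x$ avoiding $b$ and $y$ when $W\le m-2$, and take $A=\Obj\setminus\{x\}$ otherwise. The inequality is invariant under $(a,x)\leftrightarrow(b,y)$, so assume $a,x\in A$. Put $B=(A\setminus\{a\})\cup\{b\}$.

Suppose that the inequality fails. Then moving weight from $A$ to $B$ strictly increases $s_x-s_y$. Take weights $\lambda$ that make the pair pivotal, and let $K$ be the set of the $W-1$ objects above it. For a small rational $\varepsilon>0$, moving weight $\varepsilon$ from $B$ to $A$ makes $K\cup\{y\}$ win outright, moving it from $A$ to $B$ makes $K\cup\{x\}$ win outright, and all weights stay positive. These are strict inequalities, so they persist when $\lambda$ is replaced by a nearby rational vector.

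Clearing denominators gives two profiles, the second obtained from the first by switching some ballots from $A$ to $B$. The second has one more winner in $A$. Switch these ballots one at a time. Some switch increases the number of winners in $A$, and it is a manipulation for a voter whose sincere ballot is $A$.
\end{proof}

\begin{theorem}[{\cite[Theorem~28]{CCDG}}]\label{thm:main}
A strictly total score function is strategyproof if and only if it satisfies CCP. Both properties are then equivalent to~\eqref{eq:star}.
\end{theorem}

\begin{proof}
Strategyproofness implies~\eqref{eq:star} by Lemmas~\ref{lem:exists} and~\ref{lem:manip}. Proposition~\ref{prop:easy} closes the cycle.
\end{proof}

\subsection{Totality through the tie break}

Beyond totality, the proof used only that sets of \emph{two} objects can win outright. For $m=4$, no proof can simply drop this assumption.

\begin{proposition}\label{prop:counter}
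The score function with matrix
\[
M=\begin{pmatrix}0&0&0&0\\0&3&0&0\\-1&1&4&-1\\-1&1&-1&4\end{pmatrix}
\]
is total and strategyproof, but does not satisfy CCP.
\end{proposition}

No other number of objects admits such an example.

\begin{proposition}\label{prop:ties}
For $m=3$ and for $m\ge5$, a total score function is strategyproof if and only if it satisfies CCP.
\end{proposition}

Both propositions are proved in the appendix.

\section{Conclusion and perspectives}

For strictly total score functions, the characterization of~\cite{CCDG} comes down to one geometric fact: any two objects can be made to tie for the last winning place. If totality may rely on the tie break, the characterization holds exactly when $m\ne4$.

Our argument does not bound the number of voters in the manipulation it produces. It would be interesting to know which matrices are strategyproof for an electorate of a given size.

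\begin{thebibliography}{9}
\bibitem{Carroll} G.~Carroll. When are local incentive constraints sufficient? \emph{Econometrica} 80(2):661--686, 2012.
\bibitem{CCDG} J.~Cohen, D.~Cordeiro, V.~Dardilhac and V.~Glaser. Designing strategyproof election systems with score voting. arXiv:2210.02496, 2022.
\bibitem{Goel} A.~Goel, A.~K. Krishnaswamy, S.~Sakshuwong and T.~Aitamurto. Knapsack voting for participatory budgeting. \emph{ACM Transactions on Economics and Computation} 7(2), 2019.
\bibitem{Goyal} M.~Goyal, S.~Sarmasarkar and A.~Goel. A mechanism for participatory budgeting with funding constraints and project interactions. arXiv:2305.11296, 2023.
\bibitem{Peters} D.~Peters. Proportionality and strategyproofness in multiwinner elections. arXiv:2104.08594, 2021.
\bibitem{Radon} J.~Radon. Mengen konvexer K\"orper, die einen gemeinsamen Punkt enthalten. \emph{Mathematische Annalen} 83:113--115, 1921.
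\bibitem{Sato} S.~Sato. A sufficient condition for the equivalence of strategy-proofness and nonmanipulability by preferences adjacent to the sincere one. \emph{Journal of Economic Theory} 148:259--278, 2013.
\bibitem{Young} H.~P. Young. Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics} 28(4):824--838, 1975.
\end{thebibliography}

\appendix
\section{Appendix: omitted proofs on the tie break}

We write small sets as strings, so that $xy=\{x,y\}$, and we put $\co{A}=\Obj\setminus A$. Let $h_{xy}(A)=s_x(A)-s_y(A)$, which is additive in $A$. Condition~\eqref{eq:star} says that, on single objects, each $h_{xy}$ is largest at $x$, smallest at $y$, and constant elsewhere.

\subsection{Proof of Proposition~\ref{prop:counter}}

The vectors $s(A)$ for $|A|=1$ are the columns of $M$. The others are:
\[
\begin{array}{c|c@{\qquad}c|c@{\qquad}c|c}
A&s(A)&A&s(A)&A&s(A)\\\hline
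12&(0,3,0,0)&23&(0,3,5,0)&123&(0,3,4,-1)\\
13&(0,0,3,-2)&24&(0,3,0,5)&124&(0,3,-1,4)\\
14&(0,0,-2,3)&34&(0,0,3,3)&134&(0,0,2,2)\\
&&&&234&(0,3,4,4)
\end{array}
\]
Each set wins when it is the only ballot, so the function is total.

The profile $(13,14,14)$ has scores $(0,0,-1,4)$ and winning set $14$. The profile $(13,14,12)$ has scores $(0,3,1,1)$ and winning set $23$. One replacement changes both winners, so CCP fails.

For strategyproofness, note that $M$ is invariant under exchanging objects $3$ and $4$, and that
\[
h_{21}=(0,3,0,0),\quad h_{23}=(1,2,-4,1),\quad h_{34}=(0,0,5,-5),\quad h_{31}=(-1,1,4,-1).
\]
Up to this exchange, \eqref{eq:star} therefore fails only for $(a,x,b,y)=(4,3,2,1)$ and $(2,1,4,3)$.

Suppose that a voter with sincere ballot $A$ gains by casting $B$. Then some $x\in A$ enters the winning set and some $y\notin A$ leaves it, so $h_{xy}(B)>h_{xy}(A)$. Pairing $A\setminus B$ with $B\setminus A$, we find $a\in A\setminus B$ and $b\in B\setminus A$ for which~\eqref{eq:star} fails. What follows does not use the tie break, so we may assume that $(a,x,b,y)$ is one of the two quadruples above. Thus $W=2$, the ballot $A$ is $34$ or $12$, and exactly one of $A,B$ contains $2$.
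\begin{itemize}
\item In the profile where her ballot omits $2$, object $1$ wins and $3$ loses, so $s_3\le0$. The table gives $s_3+s_4>0$. Hence $s_4>0$, and the winning set is $14$.
\item In the other profile, $3$ wins and $s_2\ge3$. Her ballot has changed either from $34$ or to $12$, which raises $s_3$ by at most $2$. Hence $s_3<s_2$, and the winning set is $23$.
\end{itemize}
Her utility is $1$ in both profiles, a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:ties}}

Let the score function be total and strategyproof. By Proposition~\ref{prop:easy}, it suffices to prove~\eqref{eq:star}. In a profile won by $A$, replace the ballots by $A$ one at a time. By strategyproofness $A$ keeps winning, so
\begin{equation}\label{eq:U}
h_{xy}(A)\ge0\quad\text{for }x\in A,\ y\notin A,\qquad\text{strictly if }y<x. \tag{U}
\end{equation}
We use these signs throughout. When a pair $\{x,y\}$ is fixed, $h$ stands for $h_{xy}$ and $H$ for the hyperplane $s_x=s_y$. If $h$ takes both signs on $W$-sets, then $H$ meets $\Omega_W$.

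\paragraph{Step 1: $h_{xy}$ is largest at $x$ and smallest at $y$.}
By symmetry it suffices to exclude $h(b)>h(x)$. In that case $h(b)>0$ and $b\notin\{x,y\}$, so
\[
h(\co{y})=h(\co{by})+h(b)>0,\qquad h(\co{b})<h(\co{x})\le0 .
\]
Hence $H$ meets $\Omega_{m-1}$. By Lemma~\ref{lem:open}, it does so at a point where no third object ties with $x$. This point lies in every $\Omega_W$, so the pair is pivotal at some level. Lemma~\ref{lem:manip} with $a=x$ gives a contradiction.

This settles $m=3$. Now let $m\ge5$, and call $\{x,y\}$ \emph{bad} if $h_{xy}$ is not constant on the other objects. We must show that no pair is bad.

\paragraph{Step 2: a dichotomy.}
A \emph{$W$-tie} is a point of $H$ that is a nonnegative combination of the vectors $s(A)$ with $|A|=W$. We claim that a bad pair $\{x,y\}$ satisfies one of the following:
\begin{itemize}
\item[(i)] in every $2$-tie, no object scores more than $x$;
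\item[(ii)] in every $(m-2)$-tie, no object scores less than $x$.
\end{itemize}
Take $a,b\notin\{x,y\}$ with $h(a)<h(b)$. By Lemma~\ref{lem:manip}, the pair is not pivotal at any level from $2$ to $m-2$. Since $h(\co{ay})>h(\co{by})\ge0$ and $h(\co{bx})<h(\co{ax})\le0$, there is a point $q\in H\cap\Omega_{m-2}$.

Suppose that (i) and (ii) both fail. Adding small multiples of $q$ to the offending ties gives $v\in H\cap\Omega_2$ with an object above $x$, and $u\in H\cap\Omega_{m-2}$ with an object below $x$. Perturb $u$ so that no third object ties with $x$, and let $N\le m-3$ be the number of objects above $x$ at $u$. If $N\ge1$, the pair is pivotal at level $N+1$. If $N=0$, the walk from $u$ to $v$ in the proof of Lemma~\ref{lem:exists} makes it pivotal at level $2$. Both are impossible.

\paragraph{Step 3: no bad pair satisfies (i).}
Suppose that $\{x,y\}$ does. For distinct $k,l\notin\{x,y\}$,
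\begin{equation}\label{eq:dag}
h(kl)>0>h(ky)\quad\Longrightarrow\quad h_{kx}(k)=h_{kx}(l)=0. \tag{$\dagger$}
\end{equation}
Indeed, a positive combination of $s(kl)$ and $s(ky)$ is a $2$-tie, so (i) and~\eqref{eq:U} force $h_{kx}(kl)=h_{kx}(ky)=0$. Then $h_{kx}(k)+h_{kx}(kly)=0$, and both terms are nonnegative.

Let $a,b\notin\{x,y\}$ satisfy $h(a)<h(b)$, so that $h(ay)<h(by)\le0$. If $h(ab)>0$, then~\eqref{eq:dag} gives $h_{ay}(a)=h(a)<h(b)=h_{ay}(b)$, contrary to Step~1. Exchanging $(a,x)$ and $(b,y)$ excludes $h(ab)<0$. So any two different values of $h$ outside $\{x,y\}$ are opposite, and these values are $\pm\theta$ for some $\theta>0$.

As $m\ge5$, two objects $k,l\notin\{x,y\}$ have the same value. Exchanging $x$ and $y$ if necessary, this value is $\theta$. Then $h(kl)>0$ and $h(ky)=h(ly)=h(kly)-\theta<0$. By~\eqref{eq:dag}, $h_{kl}=h_{kx}-h_{lx}$ vanishes at both $k$ and $l$, contrary to~\eqref{eq:U}.

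\paragraph{Step 4: locating the bad pairs.}
Every bad pair $\{x,y\}$ thus satisfies (ii), and we claim that it contains $1$. Otherwise, take $c\notin\{1,x,y\}$. Since $h(\co{1y})\ge0\ge h(\co{1x})$, there is a tie on the segment from $s(\co{1c})$ to $s(\co{1x})$ or to $s(\co{1y})$. One of $x,y$ scores strictly more than $1$ at both ends, contrary to (ii).

Suppose that $\{1,x\}$ is bad, with $h_{1x}(a)\ne h_{1x}(b)$ and $a,b\notin\{1,x\}$. For $z\notin\{1,x,a,b\}$, we have $h_{1z}=h_{1x}+h_{xz}$ and $\{x,z\}$ is not bad, so $\{1,z\}$ is bad. Take one such object $x'$. The value $h_{1x}(x')$ differs from, say, $h_{1x}(a)$, and the same reasoning shows that $\{1,b\}$ is bad. Hence $\{1,z\}$ is bad for every $z$ in $R=\Obj\setminus\{1,a\}$, a set of at least three objects.

\paragraph{Step 5: the contradiction.}
For distinct $z,z'\in R$, the objects $1,z,z'$ have equal scores in $s(\co{zz'})$. To see this, name them so that $h_{zz'}(\co{zz'})\ge0$, with $z'<z$ in case of equality. Since $h_{1z}(\co{zz'})\ge0>h_{1z}(\co{1z'})$, some $s(\co{zz'})+t\,s(\co{1z'})$ with $t\ge0$ is a tie for $\{1,z\}$. By (ii),
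\[
h_{zz'}(\co{zz'})+t\,h_{zz'}(\co{1z'})\le0 .
\]
Both terms are nonnegative, so both vanish. Hence $z'<z$, and~\eqref{eq:U} gives $t=0$, as required.

Fix $z\in R$ and put $g=h_{1z}$. For distinct $z',z''\in R\setminus\{z\}$,
\[
g(\co{z})+g(\co{zz'z''})=g(\co{zz'})+g(\co{zz''})=0 .
\]
By~\eqref{eq:U}, $g(\co{z})=0$. So $g$ vanishes at every object of $R\setminus\{z\}$, and $g(a)=-g(1)$. As $\{1,z\}$ is bad, $g(1)\ne0$, and therefore $g(1)>0$.

The pair $\{z,a\}$ is not bad. So $h_{1a}=g+h_{za}$ has a constant value $\rho$ on $R\setminus\{z\}$, and the value $g(1)+\rho$ at $1$. Since $z$ was arbitrary and $|R|\ge3$, it equals $\rho$ on all of $R$. By~\eqref{eq:U}, $h_{1a}(\co{a})=g(1)+(m-1)\rho\ge0$. Whatever the sign of $\rho$, it follows that
\[
h_{1a}(\co{az})=h_{1a}(\co{az'})=g(1)+(m-2)\rho>0 .
\]
Finally, $g(\co{az})=g(1)>0$, while $g(\co{az'})=g(z)-g(a)\le0$ by Step~1. So the segment from $s(\co{az})$ to $s(\co{az'})$ contains a tie for $\{1,z\}$ in which $a$ scores less than object $1$. This contradicts (ii). Hence no pair is bad, and~\eqref{eq:star} holds.\qed

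\end{document}
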